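\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\method}{e-ATS}
\newcommand{\anchor}{OTS}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\1}{\mathbf 1}
\newcommand{\tauth}{\tau_{\mathrm{auth}}}
\newcommand{\tdep}{\tau_{\mathrm{dep}}}
\newcommand{\alphaE}{\alpha_E}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Does Controlled Departure Need a Martingale?\\
A One-Sum Proof for E-Process-Authorized Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\frenchspacing
\maketitle

\begin{abstract}
A bandit chooses when to read an arm's rewards, but it does not choose what they are.
We use this to simplify the proof of the controlled-departure theorem of Gulati, Wang, and Au.
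Their theorem bounds by $\alphaE$ the prior-predictive probability that e-process-authorized Thompson sampling leaves its anchor.
Departure requires some arm's rewards to start with a word from a fixed list, and one finite sum bounds the probability of that list.
The proof uses no filtration, martingale, or maximal inequality.
It gives the full theorem with the same constant, and it also covers arbitrarily dependent arms.
\end{abstract}

\section{What does a departure guarantee need?}

E-process-authorized Thompson sampling (\method{}), introduced by \citet{gulati2026}, lets an arm discount old rewards only after that arm has shown evidence of change.
Until some arm does so, it plays optimistic Thompson sampling (\anchor{}) \citep{thompson1933,may2012}.
Their main theorem says that, under a stationary Bayesian model, the two policies separate with probability at most $\alphaE$.
The only earlier proof we know is theirs \citep[Appendix~B]{gulati2026}, and its statistical part has three stages.
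It shows that each arm's evidence is a countable mixture of martingales.
It then transfers the martingale property to calendar time, using two interleaved filtrations that record the policy's random draws.
Finally, it invokes Ville's inequality.

We remove the middle stage and replace the other two by one identity and one finite sum.
Both ideas behind this are classical.
Regarding each arm's rewards as drawn in advance is the reward-stack model \citep[Section~4.6]{lattimore2020}, and \citet[Section~2.1]{jamieson2018} take a union bound over whole reward sequences as we do.
Summing a likelihood ratio over the samples at which it first crosses a level goes back to \citet{ville1939} and \citet{wald1945}, and \citet{robbins1970} uses it for mixtures.
It is also known that crossing bounds survive arbitrary random times (\citealp[Lemma~3]{howard2021}; \citealp[Lemma~1]{choe2024}).
Quoting that fact would shorten the original proof, but would keep its martingale verification and its appeal to Ville's inequality.
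Our contribution is to show that the theorem follows directly from the definitions.
None of the cited results is used as a lemma.

\paragraph{Setup.}
Fix a number of arms $K$, a horizon $T$, and a level $\alphaE\in(0,1)$.
Arm $k$ has a binary sequence $X_k=(X_{k,1},X_{k,2},\ldots)$, and its $n$th pull returns $X_{k,n}$.
Write $N_k(t)$ for the number of times \method{} pulls it in the first $t$ rounds.
The stationary model of \citep{gulati2026} is
\begin{equation}
 P_k\stackrel{\mathrm{iid}}{\sim}\mathrm{Beta}(1,1),\qquad
 X_{k,n}\mid P_k\stackrel{\mathrm{ind}}{\sim}\mathrm{Bernoulli}(P_k).
 \label{eq:null}
\end{equation}

\section{From reward words to actions}

This section recalls the definitions from \citep{gulati2026} that the theorem involves.
A \emph{word} is a finite binary string, and $x_{a:b}$ denotes its entries $a$ through $b$.

\paragraph{How much evidence does a word carry?}
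For a word $x$ of length $n$ with $S$ ones, let $m(x)=\int_0^1p^S(1-p)^{n-S}\,dp>0$.
Under \eqref{eq:null},
\begin{equation}
 \Pp(X_k\text{ starts with }x)=m(x)
 \qquad\text{for every arm $k$ and word $x$.}
 \label{eq:marginal}
\end{equation}
The candidate change-points are $s_1=2$ and $s_{j+1}=\lceil1.25\,s_j\rceil$.
Their weights $\pi_j=1/[j(j+1)]$ sum to one.
The evidence of $x$ is
\begin{equation}
 E(x)=\sum_{j:\,s_j\le n}\pi_j\,
 \frac{m(x_{1:s_j-1})\,m(x_{s_j:n})}{m(x)}
 \;+\sum_{j:\,s_j>n}\pi_j .
 \label{eq:evidence}
\end{equation}
The last sum telescopes to $1/(J(n)+1)$, where $J(n)=\#\{j:s_j\le n\}$.
Thus $E(X_{k,1:n})$ is exactly the process $E_{k,n}$ of \citep[Equation~(3)]{gulati2026}.
The authorization latch $C^E_{k,t}$ equals one if $E(X_{k,1:n})\ge K/\alphaE$ for some $n\le N_k(t)$, and zero otherwise.

\paragraph{Where does the latch enter the policy?}
Both policies keep a long posterior $\mathrm{Beta}(1+\text{successes},1+\text{failures})$ for each arm and pull an arm of highest score.
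The \anchor{} score is the maximum of that posterior's mean and one draw from it.
In round $t$, \method{} first computes for arm $k$
\begin{equation}
 g_{k,t}=C^E_{k,t-1}\,r_{k,N_k(t-1)},\qquad
 w_{k,t}=g_{k,t}^{\nu}+\zeta(1-g_{k,t}^{\nu})\,g_{k,t}R_{k,t}.
 \label{eq:weight}
\end{equation}
Here $\nu=0.3$ and $\zeta=0.8$, while $r$ and $R$ are statistics in $[0,1]$ whose values will not matter.
If $w_{k,t}=0$, the arm receives the \anchor{} score and no further sample is drawn.
If $w_{k,t}>0$, a discounted posterior is blended into the score.

\section{Why the policy rarely leaves its anchor}

Run both policies from the same initial state, with common reward sequences, a common stream of random numbers, and a common rule for ties.
Define
\[
 \tauth=\min\{t:C^E_{k,t-1}=1\text{ for some }k\},\qquad
 \tdep=\min\{t:\text{the actions in round $t$ differ}\},
\]
with $\min\emptyset=\infty$.
The following is Theorem~1 of \citep{gulati2026}, with hypothesis \eqref{eq:null} weakened to its consequence \eqref{eq:marginal}.

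\begin{theorem}[Controlled departure]
\label{thm:main}
On every sample path, the actions, observed rewards, and long posteriors of \method{} and \anchor{} agree in all rounds before $\tauth$, so $\tdep\ge\tauth$.
If \eqref{eq:marginal} holds, and in particular under \eqref{eq:null}, then
\[
 \Pp(\tdep\le T)\le\Pp(\tauth\le T)\le\alphaE .
\]
\end{theorem}

The next three paragraphs are the complete proof.

\paragraph{Why do the policies agree until authorization?}
This is the same induction as in \citep{gulati2026}.
Suppose the policies enter a round $t<\tauth$ with equal pull counts, long posteriors, and positions in the random stream, as they do in round one.
Every latch $C^E_{k,t-1}$ is zero, so \eqref{eq:weight} gives $w_{k,t}=0$ for all $k$.
The policies therefore make the same draws, pull the same arm, read the same reward, and enter round $t+1$ in agreement.
This proves the pathwise claim and the first inequality.

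\paragraph{What does the evidence measure?}
Build one auxiliary sequence $X'$ by tossing a coin of uniformly random bias, and replacing it just before toss $s_j$ by an independent coin of the same kind.
The index $j$ is drawn independently with probability $\pi_j$.
For a given $j$, the sequence starts with a word $x$ of length $n$ with probability $m(x_{1:s_j-1})\,m(x_{s_j:n})$ if $s_j\le n$, and $m(x)$ otherwise.
Averaging over $j$ and comparing with \eqref{eq:evidence} gives
\begin{equation}
 \Pp(X'\text{ starts with }x)=E(x)\,m(x).
 \label{eq:swap}
\end{equation}

\paragraph{Why is authorization rare?}
Let $\W$ be the set of words of length at most $T$ that have evidence at least $K/\alphaE$ while none of their proper prefixes does.
If $\tauth\le T$, then some $X_k$ starts with a word in $\W$, namely its shortest prefix that reaches the threshold.
A union bound with \eqref{eq:marginal}, the inequality $K\le\alphaE E(x)$ on $\W$, and \eqref{eq:swap} give, in that order,
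\begin{equation}
 \Pp(\tauth\le T)
 \le K\sum_{x\in\W}m(x)
 \le\alphaE\sum_{x\in\W}E(x)\,m(x)
 =\alphaE\sum_{x\in\W}\Pp(X'\text{ starts with }x).
 \label{eq:sum}
\end{equation}
No word in $\W$ is a prefix of another, so $X'$ starts with at most one of them.
The last sum is therefore at most one. \qed

\section{What the shorter proof shows}

Adaptive sampling needs no separate analysis, because the list $\W$ is fixed before play and the event that $X_k$ starts with a listed word does not mention the policy.
For the same reason, the arms may depend on one another and on the policy's random numbers.
Appendix~\ref{app:dependent} gives an example covered by Theorem~\ref{thm:main} in which the calendar-time martingale property is false.
So that step of the original proof is not implicit in ours.
Dropping the length restriction makes $\W$ countable, and \eqref{eq:sum} then bounds the probability of departure over an unlimited run.

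As in \citep{gulati2026}, the guarantee is an average over uniformly distributed arm means.
We make no claim for each fixed mean, or about regret after departure.

\begin{thebibliography}{11}

\bibitem[Choe and Ramdas(2024)]{choe2024}
Y.~J. Choe and A.~Ramdas.
\newblock Combining evidence across filtrations.
\newblock arXiv:2402.09698, 2024.

\bibitem[Gulati et~al.(2026)]{gulati2026}
M.~Gulati, K.~Wang, and W.~Au.
\newblock When may a bandit leave its anchor? E-process-authorized Thompson sampling under non-stationarity.
\newblock arXiv:2610.03646, 2026.

\bibitem[Howard et~al.(2021)]{howard2021}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon.
\newblock Time-uniform, nonparametric, nonasymptotic confidence sequences.
\newblock \emph{Annals of Statistics}, 49(2):1055--1080, 2021.

\bibitem[Jamieson and Jain(2018)]{jamieson2018}
K.~Jamieson and L.~Jain.
\newblock A bandit approach to multiple testing with false discovery control.
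\newblock arXiv:1809.02235, 2018.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore2020}
T.~Lattimore and C.~Szepesv\'ari.
\newblock \emph{Bandit Algorithms}.
\newblock Cambridge University Press, 2020.

\bibitem[May et~al.(2012)]{may2012}
B.~C. May, N.~Korda, A.~Lee, and D.~S. Leslie.
\newblock Optimistic Bayesian sampling in contextual-bandit problems.
\newblock \emph{Journal of Machine Learning Research}, 13:2069--2106, 2012.

\bibitem[Robbins(1970)]{robbins1970}
H.~Robbins.
\newblock Statistical methods related to the law of the iterated logarithm.
\newblock \emph{Annals of Mathematical Statistics}, 41(5):1397--1409, 1970.

\bibitem[Thompson(1933)]{thompson1933}
W.~R. Thompson.
\newblock On the likelihood that one unknown probability exceeds another in view of the evidence of two samples.
\newblock \emph{Biometrika}, 25:285--294, 1933.

\bibitem[Ville(1939)]{ville1939}
J.~Ville.
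\newblock \emph{\'Etude critique de la notion de collectif}.
\newblock Gauthier-Villars, 1939.

\bibitem[Wald(1945)]{wald1945}
A.~Wald.
\newblock Sequential tests of statistical hypotheses.
\newblock \emph{Annals of Mathematical Statistics}, 16(2):117--186, 1945.

\bibitem[Wang et~al.(2025)]{wang2025}
H.~Wang, S.~Dandapanthula, and A.~Ramdas.
\newblock Anytime-valid FDR control with the stopped e-BH procedure.
\newblock arXiv:2502.08539, 2025.

\end{thebibliography}

\appendix
\section{Controlled departure without a calendar-time martingale}
\label{app:dependent}

This appendix compares the two proofs and is not needed for Theorem~\ref{thm:main}.
The original proof shows that $\widetilde E_{k,t}=E(X_{k,1:N_k(t)})$ is a martingale with respect to the history of play.
That is correct under \eqref{eq:null}, but it relies on independence between arms.
\citet[Section~5.5]{wang2025} exhibit a related failure in which one data stream foretells another.
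Here a shared mean is enough.

\begin{proposition}[A shared mean breaks the martingale]
Let $K=2$ and $T\ge3$.
Give both arms the same mean $P\sim\mathrm{Beta}(1,1)$, let all rewards be independent given $P$, and let the policy's random numbers be independent of $P$ and the rewards.
Then \eqref{eq:marginal} holds, so Theorem~\ref{thm:main} applies, but $\widetilde E_{1,t}$ is not a supermartingale with respect to the history of play.
\end{proposition}

\paragraph{Why does the evidence drift upward?}
Each arm on its own has the law in \eqref{eq:null}, which gives \eqref{eq:marginal}.
Words of length at most one have evidence one.
Since $s_2=3$, $m(0)=m(1)=1/2$, $m(11)=1/3$, and $m(10)=1/6$, Equation~\eqref{eq:evidence} gives $E(11)=7/8$ and $E(10)=5/4$.

Let $H$ be the event that arm 1 is pulled in round one and pays $1$, and arm 2 is pulled in round two and pays $0$.
Let $G$ be the event that $H$ occurs and arm 1 is pulled in round three.
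No latch is active in these three rounds.
Posterior draws have positive density on $(0,1)$ and posterior means are below one, so either arm can win each round.
Hence $\Pp(G)>0$.

The probability of $G$ given $P=p$ is proportional to $p(1-p)$, because the actions depend on $P$ only through the observed rewards.
By symmetry, the third reward is a fair bit given $G$.
Arm 1's evidence does not move in round three on $H\setminus G$, so
\[
 \E\bigl[(\widetilde E_{1,3}-\widetilde E_{1,2})\1_H\bigr]
 =\Pp(G)\left(\frac12\cdot\frac78+\frac12\cdot\frac54-1\right)
 =\frac{\Pp(G)}{16}>0.
\]
Since $H$ is determined by the first two rounds, this rules out the supermartingale property. \qed

\end{document}
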